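# A two-step test of the deterministic production frontier and the smallest detectable noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic frontier model attributes every deviation from the frontier to inefficiency. We ask how much statistical noise can be present before the data reveal it, in the multiplicative model with Matsuoka efficiency. If the components of the log-frontier have Hölder smoothness $\beta>1$, the smallest detectable standard deviation has exact order
$$\sigma_n=n^{-\frac{4\beta(2\beta+1)}{(3\beta+2)(4\beta+1)}},$$
which is $n^{-5/9}$ for $\beta=2$. The rate has no logarithmic factor, does not depend on the number of inputs, and is smaller than the error with which the frontier can be estimated. A two-step test based on high powers of the output attains it without knowledge of the efficiency parameter, the noise law or the input density. A matching lower bound holds even when all three are known.

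## 1 Introduction

An efficiency study begins with a choice between a deterministic frontier and a stochastic one (Aigner et al., 1977; Greene, 1990). Matsuoka, Pumi, Torrent and Valk (2023) make the first choice. They write down a frontier with symmetric noise and set the noise to zero. Their frontier is a product of unknown smooth functions, and their efficiency follows the one-parameter Matsuoka distribution.

This specification makes the choice testable, because it fixes the shape of the output distribution at its edge, and noise blurs that edge. Uncertainty about the frontier blurs it too, and a rapidly oscillating frontier can imitate noise. In this work we determine how small a noise can still be detected.

Several literatures come close to the question.

- Without noise and with one input, the optimal rate for the frontier under errors with the Matsuoka edge is $n^{-2\beta/(3\beta+2)}$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). Reiß and Selk (2017) and Reiß and Wahl (2019) study functionals of a noiseless boundary and tests about it. Drees et al. (2019) test the error law using residuals.
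- With noise, Hall and Simar (2002) estimate a boundary when the noise is small, and Kneip et al. (2015) obtain logarithmic rates when its variance and the inefficiency law are unknown. Skewness tests address the opposite null, that of no inefficiency (Kuosmanen and Fosgerau, 2009).
- In mean regression, Wang et al. (2008) and Shen et al. (2020) determine how a rough mean function limits the estimation of a variance. We borrow their idea of imitating noise by a random regression function.

To our knowledge, no separation rate between the deterministic and the stochastic model has been established for a nonparametric frontier.

**Contributions.** First, we construct a test that detects noise of standard deviation $C\sigma_n$ for any fixed number of inputs. Second, we prove that no test detects $c\sigma_n$, for any given symmetric sub-Gaussian noise law. For $\beta=2$, the smoothness used by Matsuoka et al., the threshold $n^{-5/9}$ lies strictly between $n^{-2/3}$, the threshold for a known frontier, and $n^{-1/2}$, the optimal error in estimating the frontier. By comparison, a root-$n$ estimator of the noise variance resolves only standard deviations of order $n^{-1/4}$.

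Section 2 presents the model, Section 3 gives the test and its asymptotic theory, and Section 4 concludes. Proofs are in Appendix A, and Appendix B contains the bounds on the inefficiency density that they use.

## 2 Production Frontier Model

We observe independent copies of $(Y,X)$, with $X\in[0,1]^m$ and
$$Y=f(X)\,R\,e^{-\sigma V},\qquad f(x)=\prod_{j=1}^m f_j(x_j).$$
The input $X$, the efficiency $R$ and the standardized noise $V$ are independent. With $Z=-\ln Y$, $U=-\ln R$ and $g_j=-\ln f_j$, the model reads
$$Z=g(X)+U+\sigma V,\qquad g(x)=\sum_{j=1}^m g_j(x_j).$$
The deterministic model is the null hypothesis $H_0:\sigma=0$.

Let $d$ be the largest integer strictly below $\beta$. The norm $\|a\|_{C^\beta}$ is the sum of $\|a\|_\infty,\dots,\|a^{(d)}\|_\infty$ and the $(\beta-d)$-Hölder constant of $a^{(d)}$. We write $\mathcal G$ for the class of additive $g$ with $\|g_j\|_{C^\beta}\le L$ for all $j$.

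### 2.1 High moments of the efficiency

The efficiency has the Matsuoka distribution $M(p)$, which means that $U$ has the Gamma density
$$q(u)=2\sqrt{p^3u/\pi}\;e^{-pu}\,I(u>0).$$
Hence $E(R^k)=\{p/(p+k)\}^{3/2}$. For symmetric $V$ and any frontier,
$$\frac{E(Y^{2k}\mid X)}{E(Y^k\mid X)^2}=v_k(p)\,\rho(k\sigma),\quad v_k(p)=\Big\{\frac{(p+k)^2}{p(p+2k)}\Big\}^{3/2},\quad \rho(s)=\frac{E(e^{2sV})}{E(e^{sV})^2}.\tag{1}$$
Noise therefore appears as overdispersion of $Y^k$, and a large $k$ magnifies it.

Powers also preserve the multiplicative form of the frontier. For a positive product $\mu(x)=\prod_j\mu_j(x_j)$, put $A=\int\mu$ and $Q_j=\int(\int\mu\,dx_{-j})^2dx_j$, where $x_{-j}$ collects the other coordinates. Since $Q_j=A^2\int\mu_j^2/(\int\mu_j)^2$, we have
$$A^{2m-2}\int\mu^2=\prod_{j=1}^mQ_j.\tag{2}$$
This reduces the denominator in (1) to one-dimensional quadratic functionals.

## 3 Proposed two-step test

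We split the data into three subsamples and let $n$ denote the size of each, which affects only constants. Choose powers of two
$$h\asymp n^{-2/(3\beta+2)},\qquad r\asymp h^{(4\beta+2)/(4\beta+1)},\qquad r_0\asymp n^{-3/5},$$
and set $\delta=h^\beta$ and $\varepsilon_n=(r/h)^{2\beta}$. Note that $r^\beta\asymp\sigma_n$.

An $h$-cell is an interval of the regular partition of $[0,1]$ with width $h$, and similarly for the other widths. Let $\mathcal S(r)$ be the space of functions that are polynomials of degree at most $d$ on every $r$-cell. The constants $C_X,p_0,p_1$ below are the bounds in the assumptions of Section 3.3.

### 3.1 Step 1: estimation of $g$ and $p$

Given a box $B$, responses $\zeta_i$ and a class $\mathcal A$ that is compact in the supremum norm, define the *penalized envelope* as a measurable maximizer over $a\in\mathcal A$ of
$$\frac1{|B|}\int_Ba-C_0N(a)^{2/3},\qquad N(a)=\frac{\#\{i:X_i\in B,\ \zeta_i<a(X_i)\}}{n|B|},\tag{3}$$
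where $C_0$ is a large constant. The criterion is upper semicontinuous, so a maximizer exists. It is a version of the envelope of Aigner and Chu (1968) that tolerates some violations. We apply it twice.

1. On the first subsample, take $B=[0,1]^m$, $\zeta_i=Z_i$ and $\mathcal A=\mathcal G$. Call the result $\tilde g$.
2. On the second subsample, for each $j$ and each $h$-cell $I$, take $B=\{x:x_j\in I\}$ and $\zeta_i=Z_i-\tilde g(X_i)$. Let $\mathcal A$ consist of the polynomials in $x_j$ of degree at most $d$ that are bounded by $6mL$ on $I$. Piece the results together into a function $\hat e_j(x_j)$.

Set $\hat g=\tilde g+\sum_j\hat e_j$ and $\hat f=e^{-\hat g}$.

For $p$ we use the residual moment method of Matsuoka et al., but with the third central moment $3/p^3$, which symmetric noise leaves unchanged. Let $\bar g$ be the least squares fit on the first subsample over $\{a+b:a\in\mathcal G,\ 0\le b\le 3/(2p_0)\}$. Choose $\hat p\in[p_0,p_1]$ so that $3/\hat p^3$ is closest to the mean of $\{Z_i-\bar g(X_i)\}^3$ on the second subsample.

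### 3.2 Step 2: estimation of the overdispersion

All sums now run over the third subsample. Identity (2) concerns Lebesgue measure, so we first calibrate the design, in the spirit of Deville and Särndal (1992). Let $w\in[0,C_X]^n$ minimize
$$\mathcal D(w)=\sup\Big|\frac1n\sum_iw_i\prod_js_j(X_{i,j})-\prod_j\int s_j\Big|,$$
where the supremum is over $s_1,\dots,s_m\in\mathcal S(r_0)$ bounded by one.

Let $\Pi(x,x')$ be the kernel of the orthogonal projection of $L^2[0,1]$ onto $\mathcal S(r)$. It is bounded by $C/r$ and vanishes unless $x$ and $x'$ share an $r$-cell. For $k$ in $\mathcal K=\{1,2,4,\dots\}\cap[1,1/\delta]$, put $W_i=\{Y_i/\hat f(X_i)\}^k$ and
$$\hat A=\frac1n\sum_iw_iW_i,\qquad \hat B=\frac1n\sum_iw_iW_i^2,\qquad \hat Q_j=\frac1{n^2}\sum_{i\ne l}w_iw_lW_iW_l\,\Pi(X_{i,j},X_{l,j}).$$
In view of (1) and (2), we estimate $\rho(k\sigma)$ by
$$\hat\rho_k=\frac{\hat B\,\hat A^{2m-2}}{v_k(\hat p)\prod_j\hat Q_j},$$
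with $\hat\rho_k=0$ if the denominator vanishes.

Girard et al. (2013) used high moments to estimate a frontier. The statistics $\hat Q_j$ combine marginal integration (Linton and Nielsen, 1995) with projection U-statistics (Laurent, 1996).

### 3.3 Asymptotic theory

We make the following assumptions.

- **A1.** The input density satisfies $1/C_X\le f_X\le C_X$ on $[0,1]^m$.
- **A2.** $g\in\mathcal G$, with $\beta>1$.
- **A3.** $R\sim M(p)$ with $0<p_0\le p\le p_1$, and $0\le\sigma\le1$.
- **A4.** $V$ is symmetric, $E(V^2)=1$, and $E(e^{tV})\le e^{\Lambda t^2}$ for all real $t$.

Assumption A1 allows dependent inputs and requires no smoothness of their density. Assumption A4 covers Gaussian noise and bounded symmetric noise, including discrete laws. The generic constants $c$ and $C$ depend only on $m,\beta,L,C_X,p_0,p_1,\Lambda$ unless stated otherwise. All $O_p$ statements are uniform over models satisfying A1–A4.

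**Theorem 3.1.** *Under A1–A4,*
$$\max_{k\in\mathcal K,\ k\sigma\le1}|\hat\rho_k-\rho(k\sigma)|=O_p(\varepsilon_n).$$

Since $\rho(0)=1$, large values of $\hat\rho_k$ are evidence of noise.

**Theorem 3.2.** *Let $\alpha\in(0,1)$. There are constants $C_\alpha$ and $C'_\alpha$ such that, for all large $n$ and uniformly under A1–A4, the test that rejects when*
$$\max_{k\in\mathcal K}\hat\rho_k>1+C_\alpha\varepsilon_n$$
*has rejection probability at most $\alpha$ if $\sigma=0$, and at least $1-\alpha$ if $C'_\alpha\sigma_n\le\sigma\le1$.*

The next result shows that no test does better, even near a given frontier and with everything else known.

**Theorem 3.3.** *Fix $f_X$, $g^\circ$, $p$ and a law of $V$ satisfying A1–A4. Let $\alpha\in(0,1)$ and $\kappa>0$. There is $c_\alpha>0$, depending also on $\kappa$, such that for all large $n$, all $\sigma\le c_\alpha\sigma_n$ and every test,*
$$\sup_gP_{g,0}(\text{reject})+\sup_gP_{g,\sigma}(\text{accept})\ge1-\alpha.$$
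*The suprema are over $g(x)=g^\circ(x)+G(x_1)$ with $\|G\|_{C^\beta}\le\kappa$.*

Taking $g^\circ=0$ and $\kappa=L$ shows that $\sigma_n$ is the minimax separation rate over $\mathcal G$. For $\beta\ge2$, monotonicity and concavity do not improve it. Indeed, if $e^{-g^\circ}$ has positive partial derivatives and a negative definite Hessian, uniformly on the cube, then the perturbed frontiers are increasing and concave for small $\kappa$.

The exponent has a simple reading. About $1/h$ firms lie within $\delta$ of the frontier, and about $r/h^2$ pairs of them have an input that agrees to within $r$. These pairs give the statistic a standard deviation of order $h/\sqrt r$. Its bias has order $(r/h)^{2\beta}$, while the signal has order $(\sigma/\delta)^2$. Equating the three gives $\sigma_n$.

If the frontier were known, the threshold would be $n^{-2/3}$. An output exceeds the frontier with probability of order $\sigma^{3/2}$. Conversely, by (B.2) and convexity, the squared Hellinger distance between the laws of $U$ and $U+\sigma V$ is $O(\sigma^{3/2})$.

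For Gaussian noise, $\rho(s)=e^{s^2}$. With $k=\max\mathcal K$, Theorem 3.1 shows that $\hat\sigma^2=k^{-2}\ln\max(\hat\rho_k,1)$ has error $O_p(\sigma_n^2)$ uniformly over $\sigma\le\delta$. By Theorem 3.3 this rate is optimal. It equals $n^{-10/9}$ when $\beta=2$.

## 4 Conclusion and discussion

With Matsuoka efficiency, the deterministic frontier can be distinguished from the stochastic one down to noise of order $\sigma_n$, and no further. Lemma A.2 below implies that $\hat g$ has $L^2$ error $O_p(\max(\delta,\sigma))$. Since $\sigma_n=o(\delta)$, noise that cannot be detected is too small to change this rate. In the range $\sigma_n\ll\sigma\le\delta$, the deterministic model is rejected although the frontier is still estimated at its noiseless rate.

The results concern rates, and we report no simulations. The test uses $\beta$ and the bounds in A1–A4, and we do not claim that its optimization steps can be computed efficiently. If $f_X$ is known, the proof allows the explicit weights $w_i=1/f_X(X_i)$. We do not treat $\beta\le1$ or other inefficiency distributions.

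## Appendix A. Proofs

Write $\Delta=\max(\delta,\sigma)$. The definitions and $\beta>1$ give
$$nh\delta^{3/2}\asymp1,\qquad \varepsilon_n\asymp\frac h{\sqrt r}\asymp\Big(\frac{\sigma_n}\delta\Big)^2\asymp h^{\frac{2\beta}{4\beta+1}},\tag{A.1}$$
as well as $h\ge cn^{-2/5}$, $r\ge cn^{-12/25}$ and $\varepsilon_n\ge cn^{-4/25}$. For large $n$ we have $r_0\le r\le h$, so the partitions are nested.

The distribution function of $U$ satisfies $F_U(u)\le Cu_+^{3/2}$, and $F_U(u)\ge cu_+^{3/2}$ when $u$ is bounded above. The class $\mathcal G$ has an $s$-net in the supremum norm with log-cardinality at most $Cs^{-1/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

In the next lemma, integrals and norms refer to normalized Lebesgue measure on $B$.

**Lemma A.1.** *Let $\hat a$ maximize (3) for an i.i.d. sample, with $n|B|\delta^{3/2}\ge c$. Suppose that $a_0\in\mathcal A$ satisfies the following.*

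*(i) $EN(a_0)\le C\Delta^{3/2}$, and $EN(a-b)\ge c_1\|(a-a_0-b-C\Delta)_+\|_{3/2}^{3/2}$ for all $a\in\mathcal A$ and constants $b\ge0$.*

*(ii) For $s\ge\delta$, the set $\{a\in\mathcal A:\|a-a_0\|_1\le5s\}$ has an $s/8$-net in the supremum norm with log-cardinality at most $Cn|B|\delta^{3/2}$.*

*Let $C_0\ge1$ and $C_0(c_1/2)^{2/3}>6$. For all $t$ above a constant $t_0$, with probability at least $1-C\exp\{-cn|B|(t\Delta)^{3/2}\}$,*
$$\|(\hat a-a_0)_+\|_{3/2}\le C_0t\Delta\quad\text{and}\quad\|\hat a-a_0\|_1\le3C_0t\Delta.$$

**Proof.** Put $y=t\Delta$ and $D=\|(\hat a-a_0)_+\|_{3/2}$. By (i) and Chernoff's bound, $N(a_0)\le y^{3/2}$ outside an event of the stated probability. Comparing the criterion at $\hat a$ and $a_0$ then gives
$$D\ge\int(\hat a-a_0)\ge C_0N(\hat a)^{2/3}-C_0y.\tag{A.2}$$
In particular $\|\hat a-a_0\|_1\le2D+C_0y$, so it suffices to show that $D\le C_0y$.

Suppose that $s<D\le2s$, where $s=2^lC_0y$ for an integer $l\ge0$. Then $\|\hat a-a_0\|_1\le5s$. A net point $a$ within $s/8$ of $\hat a$ satisfies $\|(a-a_0)_+\|_{3/2}\ge7s/8$ and $N(\hat a)\ge N(a-s/8)$.

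For every net point with the first of these properties, (i) gives $EN(a-s/8)\ge c_1(s/2)^{3/2}$ once $t_0$ is large. All these counts exceed half their means, except with probability $\exp(Cn|B|\delta^{3/2}-cn|B|s^{3/2})$. In that case (A.2) yields
$$2s\ge C_0(c_1/2)^{2/3}s/2-s>2s,$$
a contradiction. Summing the exceptional probabilities over $l$ completes the proof. ∎

**Lemma A.2.** *Under A1–A4, $\hat p-p=O_p(n^{-1/4})$. Moreover, $g-\hat g=\sum_je_j(x_j)$, where on each $h$-cell $e_j$ is a polynomial of degree at most $d$ plus a function of $C^\beta$ norm at most $2L$. The numbers $t_{j,I}=\sup_I|e_j|/\Delta$ satisfy*
$$h\sum_{j,I}\exp(c\,t_{j,I}^{3/2})=O_p(1).$$

**Proof.** For $\tilde g$, apply Lemma A.1 with $a_0=g$. Condition (i) follows from the bounds on $F_U$ and $P(V\le0)\ge1/2$. Condition (ii) follows from $\delta^{-1/\beta}\asymp n\delta^{3/2}$. Thus, with probability tending to one,
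$$\|(\tilde g-g)_+\|_{3/2}+\|\tilde g-g\|_1\le C\Delta.$$
We condition on a first subsample for which this holds. Define
$$\tilde e_j=\int(g-\tilde g)\,dx_{-j}-\frac{m-1}m\int(g-\tilde g).$$
These functions sum to $g-\tilde g$, are bounded by $4mL$, and differ from $g_j-\tilde g_j$ by constants. Jensen's inequality gives $\|(\tilde e_j)_-\|_{3/2}+\|\tilde e_j\|_1\le C\Delta$.

Fix $j$ and $I$, and let $a_0$ be a Taylor polynomial of $\tilde e_j$ of degree $d$ on $I$, so that $|\tilde e_j-a_0|\le2L\delta$ there. On $B$ the response is $a_0+\eta+U$, with
$$\eta=(\tilde e_j-a_0)+\sum_{l\ne j}\tilde e_l+\sigma V.$$
By A1, $E\{I(X\in B)\eta_-^{3/2}\}\le C|B|\Delta^{3/2}$, which gives the first half of (i). By Markov's inequality, $\sum_{l\ne j}\tilde e_l\le C\Delta$ on a set of $x_{-j}$ of measure at least $1/2$. Restricting to this set and to $V\le0$ gives the second half, with $c_1$ independent of $C_0$.

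Condition (ii) holds because all norms on polynomials of degree at most $d$ are equivalent. For $e_j=\tilde e_j-\hat e_j$, that equivalence and Lemma A.1 give $P(t_{j,I}>Ct)\le C\exp(-ct^{3/2})$. Hence $E\exp(ct_{j,I}^{3/2})\le C$ for a smaller $c$, and Markov's inequality proves the claim on the $t_{j,I}$.

For $\hat p$, the squared losses defining $\bar g$ have envelope $C(1+|Z|)^2$ and $L^2$ bracketing entropy $O(s^{-1/\beta})$. Their bracketing integral is bounded, so their empirical means are uniformly within $O_p(n^{-1/2})$ of their expectations (van der Vaart, 1998, Corollary 19.35). It follows that $\|\bar g-g-3/(2p)\|_2=O_p(n^{-1/4})$. This difference is also bounded, so the third residual moment on the second subsample is $3/p^3+O_p(n^{-1/4})$. ∎

**Proof of Theorem 3.1.** Condition on the first two subsamples and on the inputs of the third. We work on the event where:

- (a) $h\sum_{j,I}\exp(ct_{j,I}^{3/2})\le M$ and $|\hat p-p|\le Mn^{-1/4}$;
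- (b) for each $j$, every $r$-cell contains at most $2C_Xnr$ of the $X_{i,j}$;
- (c) $\mathcal D(w)\le Cn^{-1/5}$.

By Lemma A.2, (a) has probability arbitrarily close to one for large $M$ and $n$. Constants may depend on $M$ from now on. Chernoff's bound shows that (b) has probability tending to one.

For (c), it suffices to consider the weights $1/f_X(X_i)$. The expression defining $\mathcal D$ is then centered and multilinear. Its supremum is at most twice its maximum over a product of $1/(2m)$-nets of the unit ball of $\mathcal S(r_0)$. This product has at most $e^{C/r_0}$ elements. Hoeffding's inequality gives $\mathcal D\le C(nr_0)^{-1/2}$ with probability tending to one, which is (c).

Let $k\in\mathcal K$ with $k\sigma\le1$, so that $k\Delta\le1$. The statistic is unchanged when all $W_i$ are multiplied by a constant. We may therefore write $W_i=\mu(X_i)\omega_i$, where $\mu=\prod_j\mu_j$, $\mu_j=e^{-ke_j}$, and the $\omega_i$ are i.i.d. with
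$$E\omega=1,\qquad E\omega^2=v_k(p)\rho(k\sigma)\asymp k^{3/2},\qquad E\omega^4\le Ck^{9/2}.$$

*Regularity of $\mu$.* Rescale an $h$-cell $I$ to $[0,1]$. Then $ke_j$ is bounded by $t_{j,I}$, and it is a polynomial of degree at most $d$ plus a Taylor remainder of $C^\beta$ norm at most $Ck\delta\le C$. Its $C^\beta$ norm is therefore at most $C(1+t_{j,I})$. Since $C^\beta$ is a Banach algebra, the rescaled $\mu_j$ has norm at most $Ce^{Ct_{j,I}}$.

By (a), $h\sum_Ie^{C't_{j,I}}$ is bounded for each fixed $C'$, and $\max t_{j,I}\le C(\ln n)^{2/3}$. Using also Jensen's inequality, Taylor's theorem and (b), we obtain
$$c\le\int\mu_j,\quad\int\mu_j^2\le C,\quad\int(\mu_j-\Pi\mu_j)^2\le C\varepsilon_n,\quad\frac1n\sum_i\mu(X_i)^4\le C.\tag{A.3}$$
In addition, $\mu_j+h|\mu_j'|\le n^{o(1)}$ on every $h$-cell.

*Conditional means.* Since $r_0/h\le Cn^{-1/5}$, the functions $\mu_j$ and $\mu_j^2$ are uniformly within $n^{-1/5+o(1)}$ of step functions on the $r_0$-cells. By (c), with $A$ and $Q_j$ as in (2),
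$$|E\hat A-A|+\Big|\frac{E\hat B}{E\omega^2}-\int\mu^2\Big|\le n^{-1/5+o(1)}=o(\varepsilon_n).$$

For $\hat Q_j$, put
$$\hat s(x)=\frac1n\sum_iw_i\mu(X_i)\Pi(X_{i,j},x),\qquad s^*=\frac{A}{\int\mu_j}\,\Pi\mu_j.$$
Both belong to $\mathcal S(r)$ and are bounded by $n^{o(1)}$. The product of $s\in\mathcal S(r)$ with a step function on the $r_0$-cells lies in $\mathcal S(r_0)$. The same argument therefore gives $|\int(\hat s-s^*)s|\le n^{-1/5+o(1)}\|s\|_\infty$.

Taking $s=\hat s+s^*$ and using (A.3), we find $\int\hat s^2=Q_j+O(\varepsilon_n)$. The mean of $\hat Q_j$ differs from $\int\hat s^2$ only by the diagonal terms, which total at most $n^{o(1)}/(nr)=o(\varepsilon_n)$. Hence $E\hat Q_j=Q_j+O(\varepsilon_n)$.

*Conditional variances.* The variances of $\hat A$ and $\hat B/E\omega^2$ are at most $k^{3/2}n^{-1+o(1)}$. Write $\hat Q_j=\sum_{i\ne l}a_{il}\omega_i\omega_l$. Then
$$\operatorname{Var}\hat Q_j=4\operatorname{Var}(\omega)\sum_i\Big(\sum_{l\ne i}a_{il}\Big)^2+2\operatorname{Var}(\omega)^2\sum_{i\ne l}a_{il}^2.$$
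By (b), $\sum_l|a_{il}|\le n^{-1+o(1)}$. By (b), (A.3) and $2x^2y^2\le x^4+y^4$, we have $\sum a_{il}^2\le C/(n^2r)$. In view of (A.1), all the variances are at most
$$k^{3/2}n^{-1+o(1)}+\frac{Ck^3}{n^2r}\le C(k\delta)^{3/2}\Big(hn^{o(1)}+\frac{h^2}r\Big)\le C(k\delta)^{3/2}\varepsilon_n^2.$$

These bounds sum over $k\in\mathcal K$ to at most $C\varepsilon_n^2$. By Chebyshev's inequality, $\hat A$, $\hat B/E\omega^2$ and $\hat Q_j$ are within $O_p(\varepsilon_n)$ of $A$, $\int\mu^2$ and $Q_j$, simultaneously in $k$. These targets are bounded above and away from zero. Finally, $\partial\ln v_k(p)/\partial p$ is bounded uniformly in $k$, so $v_k(\hat p)/v_k(p)=1+o(\varepsilon_n)$. Identity (2) completes the proof. ∎

**Proof of Theorem 3.2.** The statement for $\sigma=0$ follows from Theorem 3.1. For $0\le s\le1$, the Cauchy–Schwarz inequality and symmetry give
$$\operatorname{Var}(e^{sV})\ge\{E(V\sinh sV)\}^2\ge s^2,$$
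so $\rho(s)\ge1+e^{-2\Lambda}s^2$. Choose $k\in\mathcal K$ with $1/2<k\Delta\le1$. If $\sigma\ge C'_\alpha\sigma_n$, then for large $n$,
$$\rho(k\sigma)-1\ge c\min(\sigma^2/\delta^2,1)\ge c(C_\alpha')^2\varepsilon_n.$$
Theorem 3.1 gives the required power when $C'_\alpha$ is large enough. ∎

**Proof of Theorem 3.3.** We use a random frontier with two scales. Oscillations of width $r$ imitate the noise, and oscillations of width $h$ hide the position of the edge. Constants may depend on $\kappa$.

Subtract $g^\circ$, write $x_i=X_{i,1}$, and condition on the inputs. With probability tending to one, every interval of length $r$ contains at most $Cnr$ of the $x_i$, and we assume this.

Replace $V$ by $VI(|V|\le\ln n)$, which changes the law of the sample by $o(1)$ in total variation. Let $\bar\sigma^2\le\sigma^2$ be the resulting variance of $\sigma V$. We may assume $\sigma\le r^\beta$, and we put $b=r^\beta\ln n$.

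*The priors.* Take a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and is supported in $(-3/2,5/2)$. Let
$$G_0(x)=\sum_{\nu=0}^{1/h}\xi_\nu\,\phi(x/h-\nu),$$
where the $\xi_\nu$ are independent copies of $\xi=\theta(1+T)$. Here $T$ has a smooth density $\varpi$ supported in $[1,2]$. Independently, $\theta$ has density proportional to $\theta^\lambda$ on $(0,c_0\delta)$.

Choose $c_0\le1$ so that $\|G_0\|_{C^\beta}\le\kappa/2$. Choose $\lambda\ge5$ so that $n^3P(\theta<4b)\to0$, which is possible because $b/\delta$ decays polynomially. A change of variables shows that the density of $\xi$ is at least $3^{-\lambda-1}$ times that of $\theta$.

Next take a smooth $K$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}K(x-l)^2=1$, and put $K_{il}=K(x_i/r-l)$ for $0\le l\le1/r$. Let $\gamma_l$ and $\gamma_{il}$ be independent standard normal variables. Let $\psi=\sqrt3(2\Phi-1)$, where $\Phi$ is their distribution function, so that $\psi(\gamma_l)$ is bounded and centered with variance one. Define
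$$\eta_i^0=\sigma V_i,\qquad\eta_i^1=\bar\sigma\sum_lK_{il}\psi(\gamma_{il}),\qquad\eta_i^2=\bar\sigma\sum_lK_{il}\psi(\gamma_l).$$
For large $n$ these variables are bounded by $b$. Let $P^0,P^1,P^2$ be the corresponding laws of $(G_0(x_i)+U_i+\eta_i)_{i\le n}$.

The law $P^0$ is a mixture of alternatives. The law $P^2$ is a mixture of null distributions, because $\eta_i^2$ is the value at $x_i$ of a function with $C^\beta$ norm at most $C\sigma/r^\beta\le\kappa/2$, for small $c_\alpha$. Neither prior depends on the inputs. It therefore suffices to prove
$$\|P^0-P^1\|_1=o(1),\qquad\|P^1-P^2\|_1\le C(\sigma/\sigma_n)^2+o(1).\tag{A.4}$$

*Reduction to one block.* Call $[\nu h,(\nu+1)h)$ block $\nu$. In the first comparison, assign the noise of observation $i$ to the block containing $x_i$. In the second, assign the $l$th summands to the block containing $lr$. In both cases the noise of block $\nu$ affects only observations with $\phi(x_i/h-\nu)=1$.

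Change the noise in four rounds, according to $\nu$ modulo 4. In a given round, the bumps and noise of the other three classes form an independent additive vector with the same law on both sides. Deleting it can only increase the distance. What remains is a product over the blocks of that round, since their index sets $J=\{i:\phi(x_i/h-\nu)>0\}$ are disjoint. Each has $|J|\le Cnh\le C\delta^{-3/2}$.

Fix a block and write $\boldsymbol\phi=(\phi_i)_{i\in J}$ for the values of its bump. We will join the two densities of $(U_i+\text{noise}_i)_{i\in J}$ by a path $F_t$, $0\le t\le1$, whose derivative in $L^1$ satisfies $\|\dot F_t\|_1\le Cn^2$. The density of the block is then $F_t^*=EF_t(\cdot-\xi\boldsymbol\phi)$. Define
$$S_\theta H=\int H(\cdot-\theta T\boldsymbol\phi)\,\varpi(T)\,dT,\qquad\mathcal I_t(\theta)=\int\frac{(S_\theta\dot F_t)^2}{F_t}.$$

The derivative of $F_t^*$ equals
$$\Gamma_t=E\{I(\theta\ge4b)\,(S_\theta\dot F_t)(\cdot-\theta\boldsymbol\phi)\}$$
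plus a term of $L^1$ norm $o(1/n)$. The comparison of the densities of $\xi$ and $\theta$ gives $F_t^*\ge cEF_t(\cdot-\theta\boldsymbol\phi)$. By the Cauchy–Schwarz inequality,
$$\int\Gamma_t^2/F_t^*\le CE\{I(\theta\ge4b)\mathcal I_t(\theta)\}.$$

Under the product of the $F_t^*$, the ratios $\Gamma_t/F_t^*$ of different blocks are independent and centered. Differentiating the product and integrating over $t$, we conclude that each round contributes at most
$$C\Big[h^{-1}\sup_{\nu,t}E\{I(\theta\ge4b)\mathcal I_t(\theta)\}\Big]^{1/2}+o(1)\tag{A.5}$$
to the $L^1$ distance.

To bound $\mathcal I_t(\theta)$, we expand the square as an integral over two copies $T,T'$ of $T$. The integral over $\mathbb R^J$ then factors into the one-dimensional pairings of Lemma B.1, whose notation we now use. The coordinates that carry a density on both sides contribute in total at most $(1+C\theta^{3/2})^{|J|}\le C$.

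*From $P^1$ to $P^2$.* Interpolate with $\gamma_{il}(t)=\sqrt t\,\gamma_l+\sqrt{1-t}\,\gamma_{il}$, as in Slepian (1962), and call the resulting noise of the block $\eta(t)$. Put $\mathbf q(z)=\prod_{i\in J}q(z_i)$, so that $F_t=E\mathbf q(\cdot-\eta(t))$.

Only the covariances between different observations change with $t$. Gaussian integration by parts, applied against smooth test functions, gives
$$\dot F_t=\frac{\bar\sigma^2}2EH(\cdot-\eta(t)),\qquad H=\sum_{i\ne j}c_{ij}\,\partial_i\partial_j\mathbf q.$$
Here $c_{ij}=\sum_lK_{il}K_{jl}\psi'(\gamma_{il}(t))\psi'(\gamma_{jl}(t))$, summed over the $l$ of the block, so $|c_{ij}|\le CI(|x_i-x_j|\le2r)$. The formula holds in $L^1$ because $q$ is absolutely continuous on $\mathbb R$ and $q'$ is integrable. By the Cauchy–Schwarz inequality,
$$\mathcal I_t(\theta)\le\sigma^4E\int(S_\theta H)^2/\mathbf q.$$

Now $\theta^2H=\sum_{i\ne j}c_{ij}q_i^\sharp q_j^\sharp\prod_{l\ne i,j}q_l$, where a subscript indicates the coordinate. Its square is a sum over two pairs of indices. Lemma B.1(b), with $\ell=1+|\ln|T-T'||$, gives the following bounds up to constants.

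| Distinct indices | Number of terms | Size of each term | Total |
|---|---|---|---|
| 2 | $(nh)(nr)$ | $\theta^3\ell^2$ | $(r/h)\,\ell^2$ |
| 3 | $(nh)(nr)^2$ | $\theta^{9/2}\ell$ | $(r/h)^2\ell$ |
| 4 | $(nh)^2(nr)^2$ | $\theta^6$ | $(r/h)^2$ |

Since $\ell^2$ is integrable in $(T,T')$, we obtain $\mathcal I_t(\theta)\le C(\sigma/\theta)^4r/h$. Also $E\theta^{-4}\le C\delta^{-4}$. The bracket in (A.5) is therefore at most $C\sigma^4r/(\delta^4h^2)$, which has order $(\sigma/\sigma_n)^4$ by (A.1). This proves the second part of (A.4).

*From $P^0$ to $P^1$.* For $x_i$ in the block, let $\pi_i^0$ and $\pi_i^1$ be the laws of $\eta_i^0$ and $\eta_i^1$. They have the same first two moments. Put
$$\bar q_i=q*\{(1-t)\pi_i^0+t\pi_i^1\},\qquad D_i=\theta^{-1}F_U*(\pi_i^1-\pi_i^0).$$
For the other $i\in J$, put $\bar q_i=q$ and $D_i=0$. Take $F_t=\prod_i\bar q_i$, so that $\dot F_t=\theta\sum_iD_i'\prod_{l\ne i}\bar q_l$. With $q_j^\sharp=\theta\phi_j\bar q_j'$, define
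$$H_1=\sum_iD_i\prod_{l\ne i}\bar q_l,\qquad H_2=\sum_{i\ne j}D_iq_j^\sharp\prod_{l\ne i,j}\bar q_l.$$
Since $\phi_i=1$ whenever $D_i\ne0$, we have $\theta\boldsymbol\phi\cdot\nabla H_1=\dot F_t+H_2$. Integration by parts in $T$ yields
$$S_\theta\dot F_t=\int H_1(\cdot-\theta T\boldsymbol\phi)\,\varpi'(T)\,dT-S_\theta H_2.$$

Square each of the two terms, divide by $F_t$, integrate and apply Lemma B.1. Every distinct index carrying $D$ or $q^\sharp$ supplies a factor $\theta^{3/2}$. This absorbs the sum over that index, because $|J|\theta^{3/2}\le C$. The two occurrences of $D$ supply $s^5/y$, whether or not their indices coincide, and at most one factor $\ell$ occurs. By (B.1),
$$\mathcal I_t(\theta)\le Cs^5\ln^2(1/s)\le C(b/\theta)^5\ln^2n.$$
Since $E\theta^{-5}\le C\delta^{-5}$, the bracket in (A.5) is at most
$$Ch^{-1}(r/h)^{5\beta}\ln^7n\asymp h^{(\beta-1)/(4\beta+1)}\ln^7n.$$
This tends to zero because $\beta>1$. Thus (A.4) holds, and a small $c_\alpha$ completes the proof. ∎

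## Appendix B. Shifts of the inefficiency density

Let $0<4b\le\theta\le1$ and $s=b/\theta$. Let $\bar q=q*\pi$, where either $\phi=1$ and $\pi$ is a law on $[-b,b]$, or $0<\phi\le1$ and $\pi$ is the point mass at zero. Put $q^\sharp=\theta\phi\bar q'$. When $\phi=1$, also put $D=\theta^{-1}F_U*(\pi^1-\pi^0)$, where $\pi^0$ and $\pi^1$ are laws on $[-b,b]$ with the same first two moments.

For $T,T'\in[1,2]$, define the pairing
$$\langle a_1,a_2\rangle=\int\frac{a_1(z-\theta T\phi)\,a_2(z-\theta T'\phi)}{\bar q(z)}\,dz,$$
with $0/0=0$. For independent $\eta,\eta'$ with law $\pi$, set
$$y=s+|T-T'|,\qquad\ell=1+E\big|\ln|T-T'+(\eta-\eta')/\theta|\big|.$$
Splitting the integral at $|T-T'|=4s$ shows that
$$\iint_{[1,2]^2}\frac\ell y\,dT\,dT'\le C\ln^2(1/s).\tag{B.1}$$

**Lemma B.1.** *The following bounds hold, also with the arguments of each pairing exchanged.*

*(a) $0\le\langle\bar q,\bar q\rangle\le1+C\theta^{3/2}$.*

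*(b) $|\langle q^\sharp,\bar q\rangle|\le C\theta^{3/2}$ and $|\langle q^\sharp,q^\sharp\rangle|\le C\theta^{3/2}\ell$.*

*(c) $|\langle D,\bar q\rangle|+|\langle D,q^\sharp\rangle|\le C\theta^{3/2}s^{5/2}y^{-1/2}$ and $|\langle D,D\rangle|\le C\theta^{3/2}s^5y^{-1}$.*

**Proof.** We take $\phi=1$. The other case follows by replacing $\theta$ with $\theta\phi$ in the proofs of (a) and (b).

For $z>0$ and $0<\tau\le2$, we have $q(z-\tau)/q(z)=(1-\tau/z)_+^{1/2}e^{p\tau}$. Hence
$$\Big|\frac{q(z-\tau)}{q(z)}-1\Big|\le C\tau\Big(1+\frac1{z+\tau}\Big),\qquad\int\frac{q(z-\tau)^2}{q(z)}\,dz\le1+C\tau^{3/2}.\tag{B.2}$$
Convolving both densities with $\pi$ does not increase the last integral. The Cauchy–Schwarz inequality then gives (a).

In the remaining pairings substitute $z=\theta u$. The integrands vanish unless $u\ge3/4$. On that range,
$$\bar q(\theta u)\ge c(\theta u)^{1/2}e^{-p\theta u},\qquad\Big|\frac{\bar q(\theta(u-T'))}{\bar q(\theta u)}-1\Big|\le C\Big(\theta+\frac1u\Big),\tag{B.3}$$
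where the second bound follows by averaging (B.2).

Put $e(u)=(1+\theta u)^2e^{-p\theta u}$. For $i\le2$ and $z>0$ we have $|q^{(i)}(z)|\le Cz^{1/2-i}(1+z)^2e^{-pz}$, and consequently
$$|q^\sharp(\theta(u-T))|\le C\theta^{1/2}e(u)\,E|u-T-\eta/\theta|^{-1/2},$$
$$|D(\theta(u-T))|\le C\theta^{1/2}e(u)\,s^3(s+|u-T|)^{-3/2}.$$
To verify the bound on $D(z)$, note that it vanishes for $z<-b$ and is at most $F_U(3b)/\theta$ in absolute value for $|z|\le2b$. For $z>2b$, expand $F_U$ to second order. The matched moments cancel the polynomial part, and the remainder is at most $Cb^3\sup_{|x-z|\le b}|q''(x)|$.

Since $\int q^\sharp=0$, we may subtract one from the density ratio in $\langle q^\sharp,\bar q\rangle$. Then (B.3) and $\|q^\sharp\|_1\le C\theta$ give the first bound in (b). The same ratio is bounded, so $|\langle D,\bar q\rangle|\le C\|D\|_1\le C\theta^{3/2}s^{5/2}$. This suffices for that term in (c), because $y\le5/4$.

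For the three remaining pairings, use $e(u)^2e^{p\theta u}\le C$. Each is at most $C\theta^{3/2}$ times the expectation of the corresponding integral below, where $a=T+\eta/\theta$ and $a'=T'+\eta'/\theta$:
$$\int_{3/4}^\infty|u-a|^{-1/2}|u-a'|^{-1/2}u^{-1/2}\,du\le C(1+|\ln|a-a'||),$$
$$\int s^3(s+|u-T|)^{-3/2}|u-a'|^{-1/2}\,du\le Cs^{5/2}(s+|T-a'|)^{-1/2},$$
$$\int s^6(s+|u-T|)^{-3/2}(s+|u-T'|)^{-3/2}\,du\le Cs^{11/2}y^{-3/2}.$$
Each inequality follows by splitting the range at the midpoint of the two centers. Finally, $s+|T-a'|\ge y/2$ and $s\le y$, which give the remaining bounds in (b) and (c). ∎
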